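# Tight Distribution-Free Bounds for Incremental Support Vector Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to train a support vector machine (SVM) on a stream is to keep only the current support vectors and to retrain whenever a new example violates the margin. In $\mathbb R^d$ this stores at most $d$ examples. However, a discarded example may be needed later, so the classical leave-one-out analysis does not apply. This paper determines the cost of discarding in every fixed dimension. For every linearly separable distribution, with no margin assumption, we show that the expected error after $T$ examples is $O(\log^{d-1}T/T)$ and that the expected number of mistakes is $O(\log^dT)$. Both bounds are attained for every $d\ge2$. The upper bounds use only three combinatorial properties of the SVM. Consequently, they also show that the Random-Edge simplex method takes $O(\log^dn)$ expected steps on simple polytopes with $n$ facets and dimension $n-d$. This matches a lower bound of Milatz and, to our knowledge, was open for all $d\ge3$.

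## 1. Introduction

In many learning tasks, examples arrive one at a time and only a few of them can be stored. For linear classification there is an obvious choice of what to store, because the maximum-margin separator of a sample is determined by its support vectors. One may therefore retrain on the stored support vectors and the new data, and discard everything else. This procedure is known as *incremental support vector learning* [18]. We ask how well it learns from independent examples that are processed one by one.

**Prior Work.** If all $T$ examples are kept, the hard-margin SVM in $\mathbb R^d$ has expected error at most $d/(T+1)$ on separable data [20], and it is optimal in the PAC model [3]. These results rely on the solution being a symmetric function of the sample. The incremental solution depends on the order of arrival, and it may misclassify examples that it has already seen.

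Perceptron-type arguments do apply to incremental maximum-margin methods [10]. However, they bound the number of mistakes by the inverse square of the margin, and give nothing when there is no margin. Other one-pass SVM algorithms maintain an approximate geometric summary of the data [16].

Learners that store a bounded number of examples were studied by Floyd [6] for special concept classes. The trial-and-error learner of [1] is more general, but the number of stored examples appears in the exponent of its sample size. Clarkson's sampling algorithms [4] avoid this cost by keeping more than the current support set.

The same process arises in linear programming. Adding a random violated constraint and discarding the constraints that are no longer needed is the Random-Edge simplex method, applied to the dual program. The number $d$ of stored constraints is then the *corank* of the polytope, i.e., its number $n$ of facets minus its dimension. For $d=2$, Gärtner et al. [7] showed that the worst-case expected number of steps is $\Theta(\log^2n)$, and Milatz [13] extended the upper bound to abstract objective functions. A lower bound of $\Omega(\log^dn)$ was proved for $d=3$ in [19] and for all $d$ in [14]. We know of no earlier polylogarithmic upper bound for any $d\ge3$.

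**Paper Contributions.** We analyze the algorithm through the region of examples that would change its current solution. Our results are as follows.

1. We bound the number of updates for every problem in which this region has three elementary properties. In particular, Random-Edge takes $O(\log^dn)$ expected steps in corank $d$, which is tight.

2. We prove that the incremental SVM has expected error $O(\log^{d-1}T/T)$ and makes $O(\log^dT)$ expected mistakes on every separable distribution. With a stopping rule, it reaches error $\varepsilon$ with confidence $1-\delta$ from an expected $O(\varepsilon^{-1}\log(2/\delta))$ examples.

3. We construct distributions on which the error bound and the mistake bound are attained. Discarding therefore costs a factor of order $\log^{d-1}T$ in the worst case.

Throughout, $d\ge1$ is fixed. The symbols $C_d$ and $c_d$ denote positive constants that depend only on $d$ and may change from line to line. We write $L(u):=\log_2(2u)$ for $u\ge1$.

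## 2. Support Sets: Geometry and an Incremental Algorithm

We represent a labeled example $(x,y)\in\mathbb R^d\times\{\pm1\}$ by $z=yx$. Separability means that all examples lie in an open halfspace $Z=\{z:\langle w^\circ,z\rangle>0\}$. For a finite set $R\subset Z$, the SVM computes

$$
w(R):=\arg\min_w\|w\|_2^2\quad\text{s.t.}\quad\langle w,z\rangle\ge1\ \text{ for all }z\in R. \tag{1}
$$

The solution exists and is unique. We put $f(R):=\|w(R)\|_2^2$. An offset can be included by appending a constant coordinate to $x$.

### 2.1. Geometric structure of the solution

**Definition 2.1 (Support Set and Violation Region).** A *support set* of $R$ is an inclusion-minimal set $B\subseteq R$ with $w(B)=w(R)$. The *violation region* of $B$ is
$$V(B):=\{z\in Z:\langle w(B),z\rangle<1\}.$$

The next definition lists all the properties that our upper bounds require.

**Definition 2.2 (Support System).** A *support system of size $d$* on a set $Z$ consists of a family of subsets of $Z$, called *states*, each with at most $d$ elements. Each state $B$ has a value $f(B)\in\mathbb R$, a region $V(B)\subseteq Z$, and a successor state $U(B,z)$ for every $z\in V(B)$. These satisfy:

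- **(S1)** $B\cap V(B)=\emptyset$.
- **(S2)** $U(B,z)\subseteq B\cup\{z\}$ and $f(U(B,z))>f(B)$.
- **(S3)** If $B'$ is a state with $f(B')>f(B)$, then $B'\cap V(B)\ne\emptyset$.

These are standard properties of the bases of an LP-type problem [17]. When $Z$ is infinite, we assume that $V$ and $U$ are measurable.

**Proposition 2.1.** *For problem (1), let $U(B,z)$ be a support set of $B\cup\{z\}$, chosen by any fixed rule. Then the subsets of $Z$ with at most $d$ elements form a support system of size $d$.*

Property (S3) is the one that survives discarding. A later state may violate every example in $B$, but it must contain a point of $V(B)$.

We record two further examples.

**Proposition 2.2.** *Each of the following gives a support system of size $d$.*

*(a) The Lasso with dictionary atoms in $\mathbb R^d$, where a state is a working set of atoms.*

*(b) A simple polytope with $n$ facets and dimension $n-d$, whose edges are oriented acyclically so that every nonempty face has a unique sink. Here $Z$ is the set of facets, the states correspond to the vertices, and $V(B)$ corresponds to the outgoing edges.*

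In (a), $V(B)$ is the oracle region of You et al. [21], who use such properties to prove finite termination of an active-set method. In (b), any generic linear objective induces a suitable orientation.

### 2.2. The incremental algorithm

Let $\mu$ be a distribution on $Z$, and call $v(B):=\mu(V(B))$ the *violation mass* of $B$.

> **Algorithm 1: Incremental support vector learning**
>
> **Input:** a state $B_0$ and independent examples $z_1,z_2,\ldots\sim\mu$.
>
> For $t=1,2,\ldots$:
> 1. If $z_t\in V(B_{t-1})$, set $B_t\leftarrow U(B_{t-1},z_t)$. We call this an *update*.
> 2. Otherwise, set $B_t\leftarrow B_{t-1}$.

The value $f(B_t)$ increases at every update. The violation mass is not monotone, and a single update can raise it from nearly zero to a constant.

For the rest of this section, $Z$ is finite. Our first lemma provides a measure of progress.

**Lemma 2.1.** *Let $S\subseteq Z$, let $b>0$, and let $m\ge1$ be an integer. There is a nondecreasing function $\Phi:\mathbb R\to[0,\sum_{j=0}^d(mb)^j]$ with the following property. For every $y\in\mathbb R$, the probability that some state $B$ satisfies*
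$$
S\subseteq B\subseteq S\cup\{z_1,\ldots,z_m\},\qquad v(B)<b,\qquad f(B)>y,\qquad \Phi(f(B))<\Phi(y)+\tfrac18
$$
*is at most $1/8$.*

Thus a better state that has small violation mass and is built from new examples usually advances $\Phi$ by a constant. If $mb$ is bounded, only boundedly many such advances are possible.

Old examples need not leave quickly, so we use induction on the number of examples that stay. For $S\subseteq Z$ and $0<a\le b$, define

$$
\tau(S,a):=\min\{t\ge0:\ S\not\subseteq B_t\ \text{ or }\ v(B_t)<a\},
$$
$$
N(S,a,b):=\sum_{t<\tau(S,a)}v(B_t)\,\mathbf 1\{v(B_t)\le b\},\qquad
H(S,a,b):=\sum_{t<\tau(S,a)}\mathbf 1\{v(B_t)\ge b\}.
$$

A state $B$ with $v(B)>0$ is held for a geometric number of rounds with mean $1/v(B)$, and it is never revisited. Hence $\mathbb EN(S,a,b)$ is the expected number of distinct states of mass at most $b$ visited before $\tau(S,a)$. Note also that $H(S,a,a)=\tau(S,a)$.

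**Lemma 2.2.** *Let $1\le k\le d$, $|S|=d-k$ and $0<a\le b$. Let $A\supseteq S$ be a state with $v(A)<2a$. If $B_0=A$ or $f(B_0)>f(A)$, then*
$$
\mathbb E\,\tau(S,a)\le C_d/a\qquad\text{and}\qquad \mathbb E\,N(S,a,b)\le C_d\,L(b/a)^{k-1}.
$$

The reason is that every state after $A$ contains a point of $V(A)$, and such points arrive at rate less than $2a$. Between arrivals, one additional example stays in the state, which reduces $k$ by one. Summing over the dyadic values of $a$ gives our convergence result.

**Theorem 2.1.** *Let $0\le k\le d$, $|S|=d-k$ and $0<a\le b$. For every initial state,*
$$
\mathbb E\,N(S,a,b)\le C_d\,L(b/a)^k\qquad\text{and}\qquad \mathbb E\,H(S,a,b)\le C_d\,L(b/a)^k/b. \tag{2}
$$

Take $\mu$ uniform on $n$ elements, $S=\emptyset$, $a=1/n$ and $b=1$. Each update then uses a uniformly random element of $V(B)$. At time $\tau(\emptyset,1/n)$ the violation region is empty, so the state maximizes $f$ by (S3). This proves the following.

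**Corollary 2.1.** *In a support system of size $d$ on $n$ elements, repeatedly adding a uniformly random violator reaches an optimal state after at most $C_dL(n)^d$ expected steps. In particular, this bound holds for Random-Edge on every polytope in Proposition 2.2(b), from every starting vertex.*

Milatz [14] constructs, for each fixed $d$, linear programs of corank $d$ on which Random-Edge takes $\Omega(\log^dn)$ expected steps. The exponent in Corollary 2.1 is therefore optimal.

## 3. The Incremental SVM

We now return to classification.

**Problem 3.1 (Incremental Learning).** Let $\mu$ be any distribution on an open halfspace $\{z\in\mathbb R^d:\langle w^\circ,z\rangle>0\}$. Run Algorithm 1 for problem (1) from $B_0=\emptyset$. Determine the worst-case behavior of the error and of the number of mistakes,
$$
\operatorname{err}_T:=\mu\{z:\langle w(B_T),z\rangle\le0\},\qquad
M_T:=\sum_{t=1}^T\mathbf 1\{\langle w(B_{t-1}),z_t\rangle\le0\}.
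$$

### 3.1. Guarantees for every separable distribution

**Theorem 3.1.** *For all $T\ge1$ and $\lambda\ge1$,*
$$
\mathbb E\operatorname{err}_T\le C_d\frac{L(T)^{d-1}}{T},\qquad
\mathbb P\Big(\operatorname{err}_T>\frac\lambda T\Big)\le C_d\frac{L(\lambda)^{d-1}}{\lambda},\qquad
\mathbb EM_T\le C_dL(T)^d.
$$

The first two bounds concern the last classifier, with no averaging or validation. At any fixed confidence, its error is $O(1/T)$, as for the SVM that keeps all the data. The logarithms in the expectation come from rare updates that undo much of the earlier progress.

A counter is enough to avoid these bad moments. We use the standard survival test for a hypothesis [2].

**Theorem 3.2.** *Let $\varepsilon,\delta\in(0,1)$ and $r=\lceil(2/\varepsilon)\ln(C_d/\delta)\rceil$, with $C_d$ sufficiently large. Stop Algorithm 1 as soon as $r$ consecutive rounds pass without an update. The resulting classifier has error at most $\varepsilon$ with probability at least $1-\delta$. The expected number of examples used is $O(\varepsilon^{-1}\log(2/\delta))$, with a constant that depends only on $d$.*

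Both theorems hold for every support system and every initial state, with the violation mass in place of the error and updates in place of mistakes. We prove them in that form.

### 3.2. Discarding vs. keeping the data

If all the data are kept, the expected error is $O(1/T)$ and the expected number of mistakes is $O(\log T)$. The extra logarithms in Theorem 3.1 are nevertheless necessary.

**Theorem 3.3.** *Let $d\ge2$, and let $T$ be sufficiently large in terms of $d$. There is a finitely supported separable distribution in $\mathbb R^d$ with $\mathbb EM_T\ge c_dL(T)^d$. There is also one with $\mathbb E\operatorname{err}_T\ge c_dL(T)^{d-1}/T$.*

The construction makes the support vectors behave like a counter with $d$ digits, each taking $\Theta(\log T)$ values. When one digit advances, the less significant digits cease to be support vectors with constant probability, and they must be learned again.

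**Remark 3.1.** Our bounds are tight in $T$, but we make no such claim for the constants. Each level of the induction raises the constant to a power $O(d)$, so the proof gives $C_d=\exp(d^{O(d)})$. For general support systems, the number of steps cannot be bounded by a polynomial in $d$ and $n$, because Random-Edge is superpolynomial on some oriented cubes [12].

## 4. Conclusion

We studied the SVM that keeps only its support vectors. In every fixed dimension $d\ge2$, its worst-case expected error on separable data is $\Theta(\log^{d-1}T/T)$, and its worst-case expected number of mistakes is $\Theta(\log^dT)$. The same analysis determines the order of the running time of Random-Edge in every fixed corank. The best dependence on $d$ remains open. The analysis does not cover soft-margin training, where the number of support vectors is unbounded.

## Appendices

Appendix A verifies the examples, and Appendix B proves the results of Section 2.2. Appendices C and D prove the upper and lower bounds of Section 3. Appendix E identifies the earlier ideas on which the proofs draw.

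## A. Proof of the Geometric Properties

### A.1. Proof of Proposition 2.1

A feasible vector solves (1) if and only if it is a nonnegative combination of examples whose constraints are tight. By Carathéodory's theorem for cones, at most $d$ such examples are needed, and by the same criterion they have the same solution as the whole set. Applying this to a support set shows that it has at most $d$ elements.

Property (S1) states that $w(B)$ is feasible for $B$. If $z\in V(B)$, then $w(B\cup\{z\})$ is feasible for $B$ and differs from the unique minimizer $w(B)$. It therefore has larger norm, which gives (S2). If $B'\cap V(B)=\emptyset$, then $w(B)$ is feasible for $B'$, so $f(B')\le f(B)$. This gives (S3). ∎

### A.2. Proof of Proposition 2.2

(a) Fix a target $\xi\in\mathbb R^d$ and $\gamma>0$. For a finite set $R$ of atoms, let
$$
-f(R):=\min_c\ \|c\|_1+\frac\gamma2\Big\|\xi-\sum_{z\in R}c_zz\Big\|_2^2.
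$$
The optimal residual $e(R)$ is unique by strict convexity of the quadratic term. Put $V(R):=\{z:\gamma|\langle z,e(R)\rangle|>1\}$.

The optimality conditions give (S1). They also show that a minimizer for $B$, padded with zeros, is optimal for $B\cup B'$ if and only if $B'\cap V(B)=\emptyset$; compare [21]. Since $f(B')\le f(B\cup B')$, property (S3) follows. It also follows that $f(B\cup\{z\})>f(B)$ for $z\in V(B)$. By Carathéodory's theorem, some minimizer for $B\cup\{z\}$ has at most $d$ nonzero entries. Taking its support as $U(B,z)$ gives (S2).

(b) Identify a vertex with the set $B$ of the $d$ facets that do not contain it. Each edge at this vertex leaves exactly one facet $z\notin B$, and its other endpoint is a subset of $B\cup\{z\}$. Let $V(B)$ consist of those $z$ whose edge is outgoing, and let $U(B,z)$ be the other endpoint. By acyclicity, we can choose $f$ to increase along every edge. Then (S1) and (S2) hold.

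Let $F$ be the face formed by intersecting the polytope with the facets in $V(B)$. All edges of $F$ at $B$ are incoming, so $B$ is the unique sink of $F$ and maximizes $f$ on $F$. If $B'\cap V(B)=\emptyset$, then the vertex $B'$ lies in $F$. This gives (S3). ∎

## B. Proof of Convergence for Algorithm 1

### B.1. Proof of Lemma 2.1

Call a state *low* if its violation mass is less than $b$. If no low state contains $S$, take $\Phi=0$. Otherwise, for each set $Q$ contained in a low state, fix a low state $D(Q)\supseteq Q$ of least value.

We build a rooted tree. Its nodes are sequences $(x_1,\ldots,x_j)$, and the root is the empty sequence. A node has the *set* $Q=S\cup\{x_1,\ldots,x_j\}$, the *value* $f(D(Q))$, and the *weight* $\prod_{i\le j}m\mu(x_i)$. Its children are obtained by appending any $x\in V(D(Q))$ for which $Q\cup\{x\}$ is contained in a low state.

By (S1), the appended element is not in $Q$, so the depth is at most $d$. The children of a node have total weight at most $mb$ times its own weight. Let $\Phi(y)$ be the total weight of the nodes with value at most $y$. This function is nondecreasing and has the stated range.

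Every low state $B\supseteq S$ contains the set of some node with value exactly $f(B)$. To find it, start at the root. If the current set $Q$ is contained in $B$, then $f(D(Q))\le f(B)$. If the inequality is strict, (S3) provides $x\in B\cap V(D(Q))$, and we pass to the corresponding child. The depth is finite, so we eventually reach equality.

Call a node *near* if its value $y'$ satisfies $y'>y$ and $\Phi(y')<\Phi(y)+1/8$. By considering the largest such value, we see that the near nodes have total weight less than $1/8$. If the event in the lemma occurs, then all entries of some near node appear among $z_1,\ldots,z_m$. These entries are distinct. A union bound over their positions shows that this has probability at most the weight of the node. Summing over the near nodes completes the proof. ∎

### B.2. Structure of the induction

We prove Lemma 2.2 and Theorem 2.1 together by induction on $k$. All exit times have finite mean, since there are finitely many states and none is revisited.

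For each $k$, the first bound in (2) implies the second. Indeed,
$$
H(S,a,b)\le\sum_{i\ge0}\frac{N(S,a,2^{i+1}b)}{2^ib}
\qquad\text{and}\qquad L(2^{i+1}b/a)\le(i+2)L(b/a).
$$

For $k=0$, at most one state contains $S$, so $\mathbb EN(S,a,b)\le1$. We next deduce Lemma 2.2 for $k$ from Theorem 2.1 for $k-1$. We then deduce Theorem 2.1 for $k$.

### B.3. Proof of Lemma 2.2

Write $\tau=\tau(S,a)$. We may assume $a\le1$, since otherwise $\tau=0$. Let $K\ge1$ be the constant in Theorem 2.1 for $k-1$. Note that the hypothesis on $B_0$ holds for every $B_t$.

**Step 1: a covering inequality.** Let $g$ be a nonnegative function on states. Let $G$ be the maximum of
$$\mathbb E\sum_{t<\tau(S',a)}g(B_t)$$
over all initial states and all sets $S'$ with $|S'|=d-k+1$ (zero if there is no such set). We claim that every stopping time $\sigma\le\tau$ satisfies
$$
\mathbb E\sum_{t<\sigma}g(B_t)\,\mathbf 1\{B_t\ne A\}\le(d+2a\,\mathbb E\sigma)\,G. \tag{B.1}
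$$

Suppose that $t<\sigma$ and $B_t\ne A$. By (S3), there is $x\in B_t\cap V(A)$, and by (S1), $x\notin S$. Let $s\ge0$ be the least time such that $x$ belongs to all of $B_s,\ldots,B_t$. Then either $s=0$, or $s\ge1$ and $z_s=x$. Throughout $[s,t]$, the state contains $S\cup\{x\}$ and has violation mass at least $a$.

Hence the times on the left of (B.1) are covered by the following intervals. One interval starts at time $0$ for each $x\in B_0\cap V(A)$. One starts at each time $1\le s\le\sigma$ with $x:=z_s\in V(A)$. Each interval lasts until the state fails to contain $S\cup\{x\}$ or has mass below $a$.

By the Markov property, the sum of $g$ over an interval has conditional expectation at most $G$ at its start. The event $\{\sigma\ge s\}$ is independent of $z_s$. The expected number of intervals is therefore at most
$$d+v(A)\sum_{s\ge1}\mathbb P(\sigma\ge s)\le d+2a\,\mathbb E\sigma,$$
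which proves (B.1).

**Step 2: progress in one window.** Set $m=\lceil8dK/a\rceil$. Choose $\Lambda\ge2$, depending only on $d$, so that
$$
(d+4)K\,L(\Lambda)^{k-1}/\Lambda\le1/8.
$$
Let $\Phi$ be given by Lemma 2.1 for the set $S$, the threshold $\Lambda a$, and $2m$ examples. Since $am\le8dK+1$, the function $\Phi$ is bounded by a constant $\Omega$ that depends only on $d$.

Suppose that $\tau>0$. Each of the following events has probability at most $1/8$.

1. *Some $x\in B_0\setminus S$ has $\tau(S\cup\{x\},a)>m$.* Each of these exit times has mean at most $K/a$, so Markov's inequality gives the bound $dK/(am)\le1/8$.

2. *There is no update in the first $m$ rounds.* The probability is at most $(1-a)^m\le e^{-8}$.

3. *At least $m$ times $t<\min(\tau,2m)$ have $v(B_t)\ge\Lambda a$.* Apply (B.1) to $g=\mathbf 1\{v\ge\Lambda a\}$, which vanishes at $A$. Since $am\ge1$, the expected number of these times is at most
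$$(d+4am)\,\frac{KL(\Lambda)^{k-1}}{\Lambda a}\le\frac m8.$$
Markov's inequality gives the bound.

4. *The event of Lemma 2.1 occurs with $y=f(B_0)$.*

Suppose that none of these events occurs and that $\tau>2m$. Since event 3 fails, some $t\in[m,2m)$ has $v(B_t)<\Lambda a$. Since event 1 fails, each element of $B_0\setminus S$ has left the state by time $m$. It can return only by being drawn, so
$$S\subseteq B_t\subseteq S\cup\{z_1,\ldots,z_{2m}\}.$$
Since event 2 fails, $f(B_t)>f(B_0)$. Since event 4 fails, it follows that $\Phi(f(B_t))\ge\Phi(f(B_0))+1/8$. By monotonicity,
$$
\mathbb P\Big(\tau\le2m\ \text{ or }\ \Phi(f(B_{2m}))\ge\Phi(f(B_0))+\tfrac18\Big)\ge\tfrac12. \tag{B.2}
$$

**Step 3: summing over windows.** Divide time into consecutive windows of $2m$ rounds. Inequality (B.2) applies, conditionally on the past and with the same $\Phi$, to every window that starts before $\tau$. Its event can occur in at most $8\Omega+1$ of these windows, because $\Phi(f(B_t))$ is nondecreasing and lies in $[0,\Omega]$. The expected number of windows that start before $\tau$ is thus at most $2(8\Omega+1)$. Hence
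$$\mathbb E\tau\le4m(8\Omega+1)\le C_d/a.$$

Finally, apply (B.1) with $\sigma=\tau$ and $g=v\,\mathbf 1\{v\le b\}$. The state $A$ contributes at most $1$ to $\mathbb EN(S,a,b)$. Therefore
$$
\mathbb EN(S,a,b)\le1+(d+2a\,\mathbb E\tau)\,K\,L(b/a)^{k-1}\le C_dL(b/a)^{k-1}.\qquad∎
$$

### B.4. Proof of Theorem 2.1

Let $J=\lfloor\log_2(b/a)\rfloor$. For $-1\le j\le J$, put $a_j=2^ja$, and let $\sigma_j$ be the first time at which $v(B_t)<2a_j$. Then
$$\sigma_J\le\cdots\le\sigma_0\le\sigma_{-1}\qquad\text{and}\qquad\tau(S,a)\le\sigma_{-1}.$$
Times before $\sigma_J$ do not contribute to $N(S,a,b)$, because $2a_J>b$.

Fix $0\le j\le J$ and condition on the history up to $\sigma_j$. If $\sigma_j<\tau(S,a)$, then $A=B_{\sigma_j}$ contains $S$ and has $v(A)<2a_j$. By Lemma 2.2 with threshold $a_j$, the times in $[\sigma_j,\min(\sigma_{j-1},\tau(S,a)))$ contribute at most $C_dL(b/a_j)^{k-1}$ in expectation. There are $J+1\le L(b/a)$ values of $j$, so $\mathbb EN(S,a,b)\le C_dL(b/a)^k$. This completes the induction. ∎

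## C. Proof of the Guarantees for the Incremental SVM

A misclassified example violates the margin. It therefore suffices to bound the violation mass and the number of updates.

### C.1. Reduction to finite support

Fix $T$. Draw a pool of $n$ independent examples from $\mu$, let $\mu_n$ be its empirical distribution, and run Algorithm 1 on $\mu_n$. Restricting the system to the pool and $B_0$ preserves (S1)–(S3).

With probability tending to one as $n\to\infty$, the first $T$ draws use distinct pool indices. Given this event, the draws are independent with law $\mu$, and the other $n-T$ pool elements are independent of them. By the law of large numbers, the stream together with $(\mu_n(V(B_t)))_{t\le T}$ can be coupled to converge in probability to a stream from $\mu$ together with $(v(B_t))_{t\le T}$.

Consequently, uniform upper bounds on $\mathbb Ev(B_T)$ and $\mathbb P(v(B_T)>\lambda/T)$ pass from finite supports to $\mu$. If $\zeta$ is the stopping time in Theorem 3.2, the same holds for $\mathbb E\min(\zeta,T)$ and $\mathbb P(\zeta\le T,\ v(B_\zeta)>\varepsilon)$, and we may then let $T\to\infty$. We can thus assume that $Z$ is finite.

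### C.2. Proof of Theorem 3.1

For $b\ge1/T$, let $g(B)=v(B)\mathbf 1\{v(B)\le b\}$. We will show that
$$
\mathbb E\,g(B_T)\le C_d\,L(bT)^{d-1}/T. \tag{C.1}
$$

For $a\in\{1,\frac12,\frac14,\ldots\}$, let *phase $a$* be the time interval $[\tau(\emptyset,2a),\tau(\emptyset,a))$. States of mass zero are absorbing, so every time with positive violation mass lies in some phase. Phases with $a>b$ do not contribute to (C.1). Fix a phase with $a\le b$.

**Two moment bounds.** By Theorem 2.1, $\mathbb E\tau(\emptyset,a)\le C_d/a$ from every state. Markov's inequality and the Markov property give
$$\mathbb P\big(\tau(\emptyset,a)>i\lceil2C_d/a\rceil\big)\le2^{-i}.$$
Hence there is $\kappa\in(0,1]$, depending only on $d$, such that from every state
$$
\mathbb E\,e^{2\kappa a\tau(\emptyset,a)}\le2. \tag{C.2}
$$

Next, let $A$ be a state with $v(A)<2a$, and write $N=N(\emptyset,a,b)$. By Lemma 2.2, we have $\mathbb EN\le\Gamma:=C_dL(b/a)^{d-1}$ from every state of value greater than $f(A)$. The algorithm never leaves this set of states. Since
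$$N^2\le2\sum_{t<\tau(\emptyset,a)}g(B_t)\sum_{t\le s<\tau(\emptyset,a)}g(B_s),$$
the Markov property gives, from every such state,
$$
\mathbb EN^2\le2\Gamma^2. \tag{C.3}
$$

**Averaging over the first holding time.** Put $\sigma=\tau(\emptyset,2a)$ and condition on the history up to $\sigma$. The phase is empty unless $A=B_\sigma$ satisfies $a\le v(A)<2a$, so assume this.

Let $h\ge1$ be the holding time at $A$, and let $B'_s=B_{\sigma+h+s}$. The variable $h$ is geometric with parameter $v(A)$ and is independent of the process $B'$. Let $\tau'$ and $N'$ denote $\tau(\emptyset,a)$ and $N(\emptyset,a,b)$ for $B'$. For every integer $u$,
$$
\mathbb P(h=u)\le6a\,e^{-\kappa au}\qquad\text{and}\qquad g(A)\,\mathbb P(0\le u<h)\le6a\,e^{-\kappa au}.
$$

If $T$ lies in the phase, then either $0\le T-\sigma<h$, or $h=T-\sigma-s$ for some $0\le s<\tau'$. Averaging first over $h$, we find that the conditional contribution of the phase to $\mathbb Eg(B_T)$ is at most
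$$
6a\,e^{-\kappa a(T-\sigma)}\big(1+\mathbb E[e^{\kappa a\tau'}N']\big)\le6a\,e^{-\kappa a(T-\sigma)}(1+2\Gamma).
$$
The last step uses the Cauchy–Schwarz inequality, (C.2) and (C.3). Since $\sigma\le\tau(\emptyset,a)$, another application of (C.2) bounds the unconditional contribution by $C_d\,a\,e^{-\kappa aT}L(b/a)^{d-1}$.

**Summing over phases.** We have $L(b/a)\le L(bT)(1+|\log_2(aT)|)$. Moreover,
$$
\sum_{a\ \text{dyadic}}aT\,e^{-\kappa aT}\,(1+|\log_2(aT)|)^{d-1}\le C_d.
$$
This proves (C.1).

Taking $b=1$ gives the first bound of the theorem. The second follows from
$$
\mathbb P\Big(v(B_T)>\frac\lambda T\Big)\le\sum_{i\ge0}\frac{T}{2^i\lambda}\,\mathbb E\Big[v(B_T)\mathbf 1\Big\{v(B_T)\le\frac{2^{i+1}\lambda}{T}\Big\}\Big]\le C_d\frac{L(\lambda)^{d-1}}\lambda.
$$
Finally, the expected number of updates is $\sum_{t<T}\mathbb Ev(B_t)\le C_dL(T)^d$. ∎

### C.3. Proof of Theorem 3.2

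Put $a=1/(2r)$. We have $\varepsilon r\ge1$, and thus $a<\varepsilon$.

Divide the unstopped process into episodes. An episode first runs until the violation mass is below $a$. It then continues until either an update occurs or $r$ rounds pass without one. In the latter case it is the last episode. This case has conditional probability at least $(1-a)^r\ge1/2$, so the expected number of episodes is at most two.

By Theorem 2.1, each episode has conditional expected length at most $C_d/a+r$. The algorithm stops no later than the end of the last episode. It therefore uses at most $C_dr$ examples in expectation.

States of mass greater than $\varepsilon$ occur only in the first part of an episode. Once entered, a state $B$ survives $r$ rounds with probability at most $e^{-rv(B)}$. Group the states according to $v(B)\in(2^i\varepsilon,2^{i+1}\varepsilon]$, and count each group by Theorem 2.1. The probability of returning a state of mass greater than $\varepsilon$ is at most
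$$
2\sum_{i\ge0}C_d\,L(2^{i+2}\varepsilon r)^d\,e^{-2^i\varepsilon r}\le C_d\,e^{-\varepsilon r/2}.
$$
This is at most $\delta$ if the constant in the definition of $r$ is large enough. ∎

## D. Proof of the Lower Bound

### D.1. The examples and their support sets

Fix $d,n\ge2$. Let $e_0,\ldots,e_{d-1}$ be the standard basis of $\mathbb R^d$, and put $e_d=0$. For $1\le j\le n$, let $s_j=(n+1-j)/(2dn)$. These numbers decrease with $j$ and lie in $(0,\frac1{2d}]$. For a small $\eta>0$, define

$$
\begin{aligned}
p_j&=\eta^d2^{-j}\big(e_0+(-1)^j\eta\,e_1\big), &&0\le j\le n,\\
q_{i,\rho,j}&=\eta^is_j\,e_0-\rho\,e_i+(-1)^j\eta\,e_{i+1}, &&1\le i\le d-1,\ \ \rho=\pm1,\ \ 1\le j\le n.
\end{aligned}
$$

We say that $p_j$ has *level* $0$, and that $q_{i,\rho,j}$ has level $i$ and *sign* $\rho$. Both have *index* $j$. All these examples have positive inner product with $e_0$, so they are separable.

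A *chain* is a sequence $J=(j_0,\ldots,j_\ell)$ with $0\le\ell\le d-1$, $0\le j_0\le n$, and $1\le j_i\le n$ for $i\ge1$. Put $\rho_i=(-1)^{j_{i-1}}$ for $1\le i\le\ell+1$, and
$$
B(J):=\{p_{j_0}\}\cup\{q_{i,\rho_i,j_i}:1\le i\le\ell\}.
$$
We use the convention $j_i=0$ for $i>\ell$.

**Lemma D.1.** *If $\eta$ is sufficiently small, the following statements hold for every chain $J$.*

*(a) The examples in $V(B(J))$ are exactly the $p_j$ with $j>j_0$ and the $q_{i,\rho_i,j}$ with $i\le\ell+1$ and $j>j_i$. Those of positive level are misclassified.*

*(b) An update with an example of level $i$ and index $j$ produces $B(J')$, where $J'$ is obtained by setting entry $i$ to $j$. If $i\le\ell$ and the parity of this entry changes, all later entries are deleted.*

*Proof.* We look for the solution in the form $w=2^{j_0}\eta^{-d}u$, where
$$
u=\alpha_0(e_0+\rho_1\eta\,e_1)+\sum_{i=1}^\ell\alpha_i\eta^i\,q_{i,\rho_i,j_i}.
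$$
With $\alpha_{\ell+1}=0$, the coordinates of $u$ are
$$
u_0=\alpha_0+\sum_{i=1}^\ell\alpha_i\eta^{2i}s_{j_i},\qquad
u_i=\rho_i\eta^i(\alpha_{i-1}-\alpha_i)\quad\text{for }1\le i\le\min(\ell+1,d-1),
$$
and the remaining coordinates vanish.

The constraints of $B(J)$ are all tight exactly when
$$
u_0+\rho_1\eta u_1=1,\qquad\eta^{-i}\langle u,q_{i,\rho_i,j_i}\rangle=2^{-j_0}\eta^{d-i}\quad\text{for }1\le i\le\ell.
$$
This is the Gram system of $B(J)$ with rescaled rows and columns. As $\eta\to0$, it converges to the nonsingular triangular system
$$\alpha_0=1,\qquad\alpha_i=\alpha_{i-1}-s_{j_i}\alpha_0.$$
Hence, for small $\eta$, the elements of $B(J)$ are linearly independent, and
$$\alpha_i\to\bar\alpha_i:=1-\sum_{r=1}^is_{j_r}>\tfrac12\qquad\text{for }0\le i\le\ell.$$
All multipliers are positive, so $w=w(B(J))$.

As $\eta\to0$, we also have $\langle w,p_j\rangle\to2^{j_0-j}$ and
$$
\eta^{-i}\langle u,q_{i,\rho,j}\rangle\to
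\begin{cases}
s_j-\rho\rho_is_{j_i},&i\le\ell,\\
s_j-\rho\rho_i\bar\alpha_\ell,&i=\ell+1,\\
s_j,&i>\ell+1.
\end{cases}
$$
This limit vanishes only if $q_{i,\rho,j}\in B(J)$. Otherwise $\langle w,q_{i,\rho,j}\rangle$ tends to $+\infty$ or $-\infty$ according to the sign of the limit, because $i<d$. There are finitely many chains, so one choice of $\eta$ gives (a) for all of them. It also ensures that every example outside $B(J)\cup V(B(J))$ satisfies its constraint strictly.

For (b), let $z$ be the new example. By construction, $B(J')\subseteq B(J)\cup\{z\}$. By (a), none of the removed examples violates $B(J')$:

- the old example of level $i$ has a smaller index;
- a removed example of level $i+1$ has the wrong sign;
- any further removed example lies at least two levels beyond the end of $J'$.

Thus $w(B(J)\cup\{z\})=w(B(J'))$. The tight constraints are exactly those of $B(J')$. They are linearly independent and have positive multipliers, so $B(J')$ is the only support set. ∎

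### D.2. Proof of Theorem 3.3

Give an example of level $i$ and index $j\ge1$ the *rank* $(d-1-i)n+j$. Let $\mu_1$ assign mass $2^{-r-2}$ to each example of rank $r$, and the remaining mass to $p_0$. There are at most two examples of each rank, so $\mu_1(p_0)\ge1/2$.

We first run Algorithm 1 from $\{p_0\}$, which is the state of the chain $(0)$. By Lemma D.1, all later states are chains, and $p_0$ never causes an update.

**Counting mistakes.** Call the chain $(0)$ *$0$-initial*. For $1\le i\le d-1$, call a chain *$i$-initial* if it ends at level $i-1$. Let $G_i$ be the minimum, over $i$-initial chains, of the expected number of updates of level $d-1$ before the first update of level below $i$. Put $G_d=1$. We claim that
$$
G_i\ge\frac{n-1}{16}\,G_{i+1}\qquad\text{for }0\le i\le d-1. \tag{D.1}
$$

Start from an $i$-initial chain. For $1\le j\le n$, let $x_j=p_j$ if $i=0$, and $x_j=q_{i,\rho_i,j}$ otherwise. Let $Y_j$ consist of $x_j,\ldots,x_n$ and all examples of level below $i$ other than $p_0$. No element of $Y_j$ has smaller rank than $x_j$, so $\mu_1(Y_j)\le4\mu_1(x_j)$.

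For $2\le j\le n$, let $E_j$ be the event that the first draw from $Y_{j-1}$ is $x_{j-1}$ and that the first subsequent draw from $Y_j$ is $x_j$. Then $\mathbb P(E_j)\ge1/16$. On $E_j$, entry $i$ changes from $j-1$ to $j$ before any update of level below $i$.

If $i=d-1$, this update is itself counted in $G_i$. If $i<d-1$, the change of parity leaves an $(i+1)$-initial chain. By the strong Markov property, an expected $G_{i+1}$ or more counted updates then occur before the next update of level at most $i$. The updates counted for different $j$ are distinct, which proves (D.1).

Since $d\ge2$, every update of level $d-1$ is a mistake. The expected total number of mistakes is therefore at least $((n-1)/16)^d$.

**Restricting to $T$ rounds.** Each update increases $(j_0,\ldots,j_{d-1})$ lexicographically, so there are at most $P=(n+1)^d$ updates. The expected wait for each is at most $2^{dn+2}$. By Markov's inequality, the expected number of mistakes after round $T-1$ is at most $P^22^{dn+2}/(T-1)$.

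Choose $n=\lfloor\log_2T/(2d)\rfloor$. The last quantity then tends to zero as $T\to\infty$. For large $T$, the expected number of mistakes in the first $T-1$ rounds is thus at least $c_dL(T)^d$. When the algorithm starts from $\emptyset$, its first example is $p_0$ with probability at least $1/2$. This proves the bound on $\mathbb EM_T$.

**The error at time $T$.** Let $\epsilon_t$ be the expected error under $\mu_1$ after $t$ rounds started from $\{p_0\}$. We have shown that $\sum_{t<T}\epsilon_t\ge c_dL(T)^d$. For $\theta\in[0,1]$, define
$$
\mu_\theta:=(1-\theta)\delta_{p_0}+\theta\mu_1,\qquad
\psi(\theta):=\sum_{t=0}^{T-1}\binom{T-1}{t}\theta^t(1-\theta)^{T-1-t}\,\epsilon_t.
$$

Under $\mu_\theta$, the first example is $p_0$ with probability at least $1/2$. On this event, later copies of $p_0$ are classified correctly and ignored. Therefore $\mathbb E\operatorname{err}_T\ge\theta\psi(\theta)/2$.

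Let $\beta=\max_\theta\theta\psi(\theta)$. Each binomial probability integrates to $1/T$, and $\psi(\theta)\le\min(1,\beta/\theta)$. Hence
$$
\frac{c_dL(T)^d}{T}\le\int_0^1\psi(\theta)\,d\theta\le\frac1T+\beta\ln T.
$$
For large $T$, this gives $\beta\ge c_dL(T)^{d-1}/T$. A maximizing $\theta$ provides the required distribution. ∎

## E. Relation to Earlier Analyses of Random Pivoting

It is known that a nondegenerate LP-type problem has few bases with few violators [5, 8, 11]. The tree in Lemma 2.1 gives a weighted version of this fact that allows degeneracy. It is built like the bounded search tree for hitting sets [15]. Dividing the walk at dyadic numbers of violators is also used in the two-dimensional analysis of [13].

The additional step here is to measure time in examples drawn, and to combine the counting bound with the covering inequality (B.1). This shows that each dyadic phase needs only a constant expected number of the lower-dimensional intervals in (B.1).

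The counter in Appendix D uses the sign reversals of the Klee–Minty cube [9] and the nested restarts behind the lower bounds of [7, 14, 19]. Those results count pivots of a linear program. Theorem 3.3 produces classification mistakes of the SVM, starting from the empty state.

## References

[1] F. Ameur, P. Fischer, K.-U. Höffgen, and F. Meyer auf der Heide. Trial and error: a new approach to space-bounded learning. *Acta Informatica*, 1996.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

[3] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[5] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete & Computational Geometry*, 1993.

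[6] S. Floyd. Space-bounded learning and the Vapnik–Chervonenkis dimension. In *COLT*, 1989.

[7] B. Gärtner, J. Solymosi, F. Tschirschnitz, P. Valtr, and E. Welzl. One line and $n$ points. In *STOC*, 2001.

[8] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, 1972.

[10] Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 2002.

[11] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 1995.

[12] J. Matoušek and T. Szabó. Random Edge can be exponential on abstract cubes. *Advances in Mathematics*, 2006.

[13] M. Milatz. Directed random walks on polytopes with few facets. *Electronic Notes in Discrete Mathematics*, 2017.

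[14] M. Milatz. Random walks on polytopes of constant corank. In *SoCG*, 2018.

[15] R. Niedermeier. *Invitation to Fixed-Parameter Algorithms*. Oxford University Press, 2006.

[16] P. Rai, H. Daumé III, and S. Venkatasubramanian. Streamed learning: one-pass SVMs. In *IJCAI*, 2009.

[17] M. Sharir and E. Welzl. A combinatorial bound for linear programming and related problems. In *STACS*, 1992.

[18] N. A. Syed, H. Liu, and K. K. Sung. Incremental learning with support vector machines. In *IJCAI Workshop on Support Vector Machines*, 1999.

[19] F. Tschirschnitz. *LP-Related Properties of Polytopes with Few Facets*. PhD thesis, ETH Zürich, 2003.

[20] V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

[21] C. You, C.-G. Li, D. P. Robinson, and R. Vidal. Oracle based active set algorithm for scalable elastic net subspace clustering. In *CVPR*, 2016.
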